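\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\brho}{\boldsymbol{\rho}}

\title{Randomized Sponsored Search Auctions Require Exponentially More Communication to Be Ex-Post Truthful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sponsored search auction with $n$ bidders, $m$-bit values and fewer slots than bidders. The website talks to each bidder over a private channel, and shared randomness is free. We show that a mechanism that is ex-post truthful in expectation, and finds the optimal allocation with probability $1-\eta>1/2$ on every input, must exchange at least $n((1-2\eta)m-3)$ bits in expectation on some input. Without incentives, or with Bayesian incentives under any independent prior, $O(n\log n\log(nm/\eta))$ bits suffice. For fixed $n$ and $\eta$ the gap is exponential, already for one slot and two bidders. We also determine the cost of approximate truthfulness at error $1/m$, up to $O(\log n\log(nm))$ bits per bidder. Finally, for non-bossy single-parameter rules with win-or-lose outcomes, we prove a revelation principle that preserves worst-case communication.
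\end{abstract}

\textbf{Keywords:} communication complexity, sponsored search auctions, cost of selfishness, truthfulness in expectation, revelation principle

\section{Introduction}

In a sponsored search auction \cite{EOS07}, a website sells advertising slots with different click-through rates to bidders who privately know their values per click. The social surplus is largest when the slots are assigned in the order of the values, and the Vickrey-Clarke-Groves (VCG) payments \cite{Vickrey61,Clarke71,Groves73} make it optimal to report these values. With $n$ bidders and $m$-bit values, the reports take $nm$ bits. Evren \cite{Evren23} asked whether this much communication is needed. He showed that, when $2^m\gg n$, a deterministic protocol needs $\Omega(nm)$ bits to compare the optimal surplus with a threshold. His model assumes that the bidders are honest and treats them as a single party, and he proposed the randomized setting for further work.

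For the task of running the auction, randomization appears to overturn this conclusion. Two $m$-bit numbers can be compared with $O(\log m)$ bits by hashing their prefixes \cite{Nisan93}, so the website can rank the bidders while learning very little about their values. Incentives also appear to be free. VCG payments make any protocol that always maximizes the surplus truthful, and for risk-neutral bidders one more bit from each bidder gives an unbiased estimate of these payments.

The two observations cannot be combined directly, because hashing sometimes errs and a bidder may profit from steering the errors. One might hope to repair this with other payments, hidden coins or consistency checks. We show that no repair exists.

\begin{theorem}[Informal, see Theorem \ref{main} for the formal version]
Suppose that there are fewer slots than bidders, channels are private, shared randomness is free, and the optimal allocation must be found with probability $1-\eta>1/2$ on every input. An ex-post truthful mechanism needs $(1-2\eta)m-3$ bits per bidder on some input, even if it is truthful only in expectation over its coins. If the bidders are obedient, or if Bayesian truthfulness under an independent prior is enough, then $O(\log n\log(nm/\eta))$ bits per bidder suffice.
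\end{theorem}

Thus, as the error tends to zero, sealed bidding is optimal down to the leading constant, and it is optimal because of incentives. We prove four further results.

First, each bit of precision in the incentives costs one bit of communication. Suppose that $\eta=1/m$ and that a deviation may gain a $2^{-k}$ fraction of the range of values, where $k\le m$. Then the optimal cost per bidder is $k\pm O(\log n\log(nm))$.

Second, the phenomenon is general. Take any non-bossy single-parameter rule in which each bidder either wins or loses. An ex-post truthful mechanism that computes it with error $1/3$ can be replaced by a deterministic, errorless, dominant-strategy sealed-bid mechanism, with at most four more bits per channel in the worst case (Theorem \ref{principle}).

Third, the gap does not depend on separating nearly equal values. For fixed $n$, an ex-post truthful mechanism needs $\log m-O(1)$ bits to beat the approximation ratio of a random assignment by any constant. Obedient bidders reach any constant ratio below $1$ with $O(\log\log m)$ bits (Theorem \ref{approx}).

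Fourth, if the website holds private quality scores, the lower bound survives even when all messages are broadcast (Theorem \ref{broadcast}).

The difficulty is that fixing the coins destroys truthfulness in expectation. Moreover, coins that are revealed late can elicit answers that look like hash values. For example, let a buyer have a value in $\{0,\dots,N-1\}$ with $N$ even. Tell her that a uniformly random odd price in this range will be posted, and that for a fee of $1/(2N)$ she may have it shifted by a fair $\pm1$. She strictly wants to pay the fee if her value is odd, and strictly does not if it is even.

Our proof keeps the coins and follows a submartingale through the conversation. It shows that if a bidder's expected number of clicks jumps by $\gamma$ at her value, then with probability at least $\gamma$ her value is the smallest or the largest one consistent with what she has said.

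\subsection{Related Literature}

Fadel and Segal \cite{FS09} introduced the communication cost of selfishness. They observed that it is small for exact surplus maximization, and asked whether its worst-case ex-post version can be exponential. For deterministic protocols in single-parameter domains with win-or-lose outcomes, Babaioff, Blumrosen and Schapira \cite{BBS13} bounded the overhead by a factor $O(n)$. Dobzinski and Ron \cite{DR21} and Rubinstein et al.\ \cite{RSTWZ21} obtained exponential gaps for specially constructed rules. Dobzinski and Ron also showed that, in single-parameter domains, truthfulness in expectation costs only polynomially more than the \emph{deterministic} complexity of the rule. Our results show that no such bound holds in terms of the randomized complexity, even for the Vickrey auction.

The closest model is that of Rubinstein and Zhao \cite{RZ21}, who study randomized interactive mechanisms for one buyer. They exhibit a multi-item mechanism that is exponentially cheaper to implement than to incentivize. Assadi et al.\ \cite{AKSW20} separate universally truthful mechanisms from protocols for approximating the surplus in combinatorial auctions. Blumrosen, Nisan and Segal \cite{BNS07} study the surplus that few bits achieve on average over a prior. To our knowledge, no exponential communication gap was known for surplus maximization against all mechanisms that are truthful in expectation.

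With independent one-dimensional private values and linear utilities, Bayesian and dominant-strategy mechanisms achieve the same interim utilities \cite{MV10,GGKMS13}. Theorem \ref{main} separates the two notions in communication.

We use several known ideas. The monotonicity argument and the payment formula are Myerson's \cite{Myerson81}. Counting critical values is the usual fooling set argument for deterministic protocols; see also \cite{BBS13}. Unbiased random payments appear in \cite{APTT04,DR21,RZ21}. Making an interim allocation constant on intervals of values is a step in the reduction of Hartline and Lucier \cite{HL10}.

Section \ref{model} sets up the model. Section \ref{results} states and proves the results, and Section \ref{discussion} discusses their limits.

\section{The Model and Preliminaries}\label{model}

\subsection{Communication Complexity}

We use a multi-party version of Yao's model \cite{Yao79}, with a website and $n\ge2$ bidders. Logarithms are in base $2$. The website has a random string $\rho$, and bidder $i$ has a random string $\rho_i$. These strings have finite ranges and are independent of each other and of the inputs. We write $\brho$ for all of them together.

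The \textbf{private channel} of bidder $i$ is a finite rooted tree $T_i$ with three kinds of internal nodes. At a \emph{bidder node} she sends a bit. At a \emph{website node} she receives a bit. At a \emph{coin node} she is shown, free of charge, a child chosen by a function of $\rho$ that is attached to the node. Coins can therefore be shared, revealed late or kept secret.

The website chooses which channel to advance and which bits to send. Once every channel has reached a leaf, it chooses the output. These choices are functions of $\rho$, of its own input if it has one, and of the bits it has received.

A bidder sees only her path in $T_i$. A \emph{strategy} chooses a bit at each of her bidder nodes. A protocol prescribes a strategy $s_i(t,\rho_i)$ for each input $t$ that she may have. For a node $u$ of $T_i$, let
\[
A_u=\{t:\ s_i(t,\rho_i)\text{ agrees with all bits she sends on the path to }u\}.
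\]
This set depends only on $u$ and $\rho_i$.

The \textbf{cost} of a protocol is the maximum, over inputs, of the expected total number of bits sent in both directions. In the \textbf{broadcast} model there is one tree that everyone sees, each node other than a coin node belongs to one party, and each bit is counted once. Channels are private unless we say otherwise.

\begin{lemma}\label{counting}
Run a protocol on a random input, and let $\Pi$ be the leaf reached in $T_i$. Let $Z$ be a function of the input that is uniform on $M$ values. Suppose that $(\Pi,\brho)$ determines a list of at most $\ell\le M$ values, which contains $Z$ with probability at least $q$.
\begin{enumerate}
\item[(i)] If the channel never carries more than $C$ bits, then $q\le \ell\,2^C/M$.
\item[(ii)] The expected number of bits on the channel is at least
\[
H(\Pi\mid\brho)\ \ge\ I(Z;\Pi\mid\brho)\ \ge\ q\log(M/\ell)-1.
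\]
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\brho$, the bit strings of the possible leaves form a prefix-free set. In (i) there are at most $2^C$ such leaves, so their lists cover at most $\ell2^C$ values. In (ii), the expected length of a prefix-free code is at least its entropy. If the list contains $Z$ with probability $q'\ge q$, then $H(Z\mid\Pi,\brho)\le1+q'\log\ell+(1-q')\log M$, which gives the last inequality.
\end{proof}

For the upper bounds we use two published results. Two parties with shared randomness can find the length of the longest common prefix of their $m$-bit strings, with error at most $\delta$, using $O(\log(m/\delta))$ bits \cite{FRPU94,Nisan93}. There are sorting networks on $n$ wires of depth $O(\log n)$ \cite{AKS83}.

\begin{lemma}\label{sorting}
Let the bidders hold $m$-bit numbers, and let $0<\delta<1/2$. There is a protocol that lets the website sort any disjoint groups of bidders it chooses, and find the length of the longest common prefix of each adjacent pair, with total error at most $\delta$. The trees do not depend on the groups, and a bidder's conversation involves only her own group. Whatever the bidders send, no channel carries more than $O(\log n\log(nm/\delta))$ bits.
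\end{lemma}

\begin{proof}
Show everyone the coins of the two-party protocol with error $\delta/n^2$. With probability at least $1-\delta$, these coins are good for all ordered pairs of bidders. To compare two bidders, the website tells them their roles, relays their messages, and asks for the bit that follows the common prefix, if there is one. It sorts each group by a network and then compares the adjacent pairs. Each bidder takes part in $O(\log n)$ comparisons.
\end{proof}

\subsection{Sponsored Search Auctions and Our Model}

Let $m\ge2$ and $N=2^m$. Bidder $i$ has a value $v_i\in\{0,\dots,N-1\}$ per click. The click-through rates are public and satisfy
\[
1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n=0.
\]
The first equality is a normalization. The last one says that there are fewer real slots than bidders. The single-item auction is the case $\alpha=(1,0,\dots,0)$.

A \textbf{mechanism} is a protocol whose output assigns distinct slots to some or all of the bidders and charges each bidder a real payment. A bidder who gets $x_i$ clicks and pays $p_i$ has utility $v_ix_i-p_i$. The social surplus is $\sum_iv_ix_i$, and ranking by value maximizes it. A mechanism is \textbf{$\eta$-efficient} if, on every input, the prescribed strategies lead to an allocation of maximum surplus with probability at least $1-\eta$.

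\begin{definition}
A mechanism is \emph{$\varepsilon$-truthful} if, on every input, no bidder can raise her expected utility by more than $\varepsilon$ by changing her strategy while the others follow their prescribed strategies. The expectation is over $\brho$. The mechanism is \emph{ex-post truthful} if this holds with $\varepsilon=0$. It is \emph{Bayesian truthful} for a product prior $\pi_1\times\dots\times\pi_n$ if no bidder, whatever her value, can gain when the expectation is also taken over the values of the others.
\end{definition}

Here ``ex-post'' refers to the values and not to the coins. Dominant-strategy and universally truthful mechanisms are special cases. Our lower bounds assume neither individual rationality nor any bound on the payments.

\begin{lemma}[\cite{Myerson81}]\label{myerson}
Split a finite set of real values into intervals $B_1<\dots<B_K$. Let $0=X_0\le X_1\le\dots\le X_K$, and put $P_k=\sum_{l\le k}(X_l-X_{l-1})\min B_l$. Then every $t\in B_k$ maximizes $tX_l-P_l$ at $l=k$.
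\end{lemma}

Indeed, passing from $l-1$ to $l$ changes this expression by $(X_l-X_{l-1})(t-\min B_l)$.

\section{Main Results and Their Proofs}\label{results}

\begin{theorem}[Formal Version]\label{main}
Let $n,m\ge2$ and $0<\eta<1/2$. The following hold with private channels, for all click-through rates $1=\alpha_1\ge\dots\ge\alpha_n=0$.
\begin{enumerate}
\item[(a)] Every ex-post truthful $\eta$-efficient mechanism has cost at least $n\bigl((1-2\eta)m-3\bigr)$.
\item[(b)] Let $1\le k\le m$ be an integer. Every $2^{m-k}$-truthful $\eta$-efficient mechanism has cost at least $n\bigl((1-2\eta)k-2\log m-7\bigr)$. There is one with cost at most
\[
n\bigl(\max\{k,\log(1/\eta)\}+O(\log n\log(nm))\bigr).
\]
\item[(c)] For every product prior there is a Bayesian truthful $\eta$-efficient mechanism in which no channel ever carries more than $O(\log n\log(nm/\eta))$ bits.
\end{enumerate}
\end{theorem}

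The factor $1-2\eta$ in (a) is best possible for two bidders. With probability $2\eta$ give the slot to a random bidder for free, and otherwise run the sealed-bid Vickrey auction.

Section \ref{sec:rev} proves the lemma behind the lower bounds, and deduces (a). Sections \ref{sec:eps} and \ref{sec:bayes} prove (b) and (c). Section \ref{sec:cons} derives the remaining theorems from the same lemma.

\subsection{The Revelation Lemma}\label{sec:rev}

Fix a bidder $i$, fix the inputs of everyone else, and let the other bidders follow their prescribed strategies. Write $x(t)\in[0,1]$ for her expected number of clicks when she follows the prescription for value $t$.

She now faces a one-player game on $T_i$. For a node $u$, let $\Omega_u$ be the event, over all the randomness except $\rho_i$, that her conversation reaches $u$ provided she sends the bits on the path to $u$. Delete the nodes with $\Pr[\Omega_u]=0$. At a node $u$ that is not hers, the game moves to a child $u'$ with probability $\Pr[\Omega_{u'}\mid\Omega_u]$. At a leaf $u$ she gets the expected clicks and makes the expected payment conditional on $\Omega_u$. None of these quantities depends on her value or on her strategy, and every strategy has the same expected utility in this game as in the mechanism. The same description applies in the broadcast model.

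\begin{lemma}[Revelation Lemma]\label{revelation}
Let the mechanism be ex-post truthful, and let $a\le v\le b$ be possible values of bidder $i$. If $\Pi$ is the leaf she reaches when her value is $v$, then
\[
\Pr\bigl[\min A_\Pi>a\ \text{ or }\ \max A_\Pi<b\bigr]\ \ge\ x(b)-x(a)\ \ge\ 0.
\]
This holds for any finite set of real values, with private channels or with broadcast.
\end{lemma}

\begin{proof}
A mixed strategy is optimal only if every pure strategy in its support is optimal. We may therefore fix $\rho_i$ and average over it at the end.

For $t\in A_u$, let $x_u(t)$ and $p_u(t)$ be her expected clicks and payment when she continues from $u$ with the strategy prescribed for $t$. This strategy reaches $u$ with positive probability, so its continuation from $u$ is optimal for $t$. Hence, for $t,t'\in A_u$,
\[
tx_u(t)-p_u(t)\ge tx_u(t')-p_u(t'),\qquad t'x_u(t')-p_u(t')\ge t'x_u(t)-p_u(t).
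\]
Adding the two shows that $x_u$ is nondecreasing on $A_u$. It stays nondecreasing if we set $x_u(-\infty)=0$ and $x_u(+\infty)=1$.

Let $a_u$ be the largest element of $A_u\cup\{-\infty\}$ that is at most $a$. Let $b_u$ be the smallest element of $A_u\cup\{+\infty\}$ that is at least $b$. Put
\[
J_u=x_u(b_u)-x_u(a_u)\in[0,1].
\]
We claim that $J$ is a submartingale along the path of value $v$.

If $u$ is not her node, then all its children have the same set as $u$, and $x_u(t)$ is the average of $x_{u'}(t)$ over the children $u'$. So $J_u$ is the average of $J_{u'}$. If $u$ is her node and she moves to $u'$, then $A_{u'}\subseteq A_u$ and $x_{u'}=x_u$ on $A_{u'}$. Thus $a_{u'}\le a_u$ and $b_{u'}\ge b_u$, and the monotonicity of $x_u$ gives $J_{u'}\ge J_u$.

At the root, $J=x(b)-x(a)$. At a leaf, $x_u$ is constant on $A_u$, so $J_u=0$ unless $a_u$ or $b_u$ is infinite. The probability of the latter event is therefore at least $\E J_\Pi\ge x(b)-x(a)$.
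\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Give all bidders the same value $Z$, uniform on $\{1,\dots,N-2\}$, and fix $i$. If her value alone were $Z+1$, every optimal allocation would give her one click. If it were $Z-1$, every optimal allocation would give her none. Therefore
\begin{equation}\label{jump}
x(Z+1)-x(Z-1)\ge(1-\eta)-\eta=1-2\eta.
\end{equation}
We always have $Z\in A_\Pi$. By Lemma \ref{revelation}, the list $\{\min A_\Pi,\max A_\Pi\}$ contains $Z$ with probability at least $1-2\eta$. Since $N-2\ge N/2$, Lemma \ref{counting}(ii) shows that channel $i$ carries at least $(1-2\eta)(m-2)-1$ bits in expectation. The input distribution is the same for all $i$, so these bounds add up.
\end{proof}

Exact ties are only a convenience here. One can instead take $v_i=Z+i$, $a=Z$ and $b=Z+n+1$, with lists of size $n+1$.

\subsection{Approximate Truthfulness}\label{sec:eps}

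In an $\varepsilon$-truthful mechanism, $x_u$ can be far from monotone at unlikely nodes. We replace it by the slopes of the best attainable utility, which is always convex. We also average over many neighbors of $v$, so that the slack of any one value has little weight.

\begin{lemma}\label{robust}
Let the mechanism be $\varepsilon$-truthful, let $1\le v\le N-2$, and let $R$ be a positive integer. When bidder $i$ has value $v$, the probability that $v$ is among the $R$ smallest or the $R$ largest elements of $A_\Pi$ is at least
\[
x(v+1)-x(v-1)-\frac{4(1+\varepsilon)m}{R}.
\]
\end{lemma}

\begin{proof}
Let $V_u(t)$ be the highest expected utility that value $t$ can obtain from node $u$, and let $V$ be this function at the root. As a maximum of affine functions, $V_u$ is convex, and its slopes lie in $[0,1]$. At a node that is not hers, $V_u$ is the average over the children. If $u'$ is a child of one of her nodes $u$, put $D_{u'}(t)=V_u(t)-V_{u'}(t)\ge0$.

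Fix $\rho_i$. By telescoping, the strategy prescribed for $t$ falls short of $V(t)$ by
\begin{equation}\label{regret}
e(t)=\sum_{u':\,t\in A_{u'}}\Pr[\Omega_{u'}]\,D_{u'}(t),
\end{equation}
where $u'$ ranges over the children of her nodes. The average of $e(t)$ over $\rho_i$ is at most $\varepsilon$.

For $t\ne v$ define
\[
S_u(t)=\frac{V_u(t)-V_u(v)}{t-v},\qquad S_u(-\infty)=0,\qquad S_u(+\infty)=1.
\]
By convexity, $S_u$ is nondecreasing. Let $b_{u,j}$ be the $j$-th element of $A_u$ above $v$, counted from $v$, or $+\infty$ if there is none. Define $a_{u,j}$ in the same way below $v$, with $-\infty$. Put
\[
J_u=\frac1R\sum_{j=1}^R\bigl(S_u(b_{u,j})-S_u(a_{u,j})\bigr)\in[0,1].
\]
At a leaf, $V_u$ is affine. So $J_\Pi=0$ unless the event in the lemma occurs, and it suffices to bound $\E J_\Pi$ from below.

At a node that is not hers, $J_u$ is the average over the children. Suppose that she moves from $u$ to $u'$. The points $a_{u,j}$ and $b_{u,j}$ can only move away from $v$, which does not decrease the sum as long as we keep the function $S_u$. Next we replace $S_u$ by $S_{u'}$. Since $D_{u'}(v)\ge0$,
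\[
S_{u'}(t)\ge S_u(t)-\frac{D_{u'}(t)}{t-v}\quad(t>v),\qquad
S_{u'}(t)\le S_u(t)+\frac{D_{u'}(t)}{v-t}\quad(t<v).
\]
The finite points among the $a_{u',j}$ and $b_{u',j}$ are distinct elements of $A_{u'}$. Hence
\[
J_{u'}\ge J_u-\frac1R\sum_{t\in A_{u'}\setminus\{v\}}\frac{D_{u'}(t)}{|t-v|}.
\]
Value $v$ reaches $u'$ with probability at most $\Pr[\Omega_{u'}]$. By \eqref{regret}, the expected total loss along the path is at most $\frac1R\sum_{t\ne v}e(t)/|t-v|$. We average over $\rho_i$ and use $\sum_{j<N}1/j\le m$ to obtain
\begin{equation}\label{drift}
\E J_\Pi\ge J_{\mathrm{root}}-2\varepsilon m/R.
\end{equation}

At the root all values are possible, so $J_{\mathrm{root}}$ does not depend on $\rho_i$. Value $v+j$ can imitate $v+1$, and value $v-j$ can imitate $v-1$. Therefore
\begin{align*}
V(v+j)&\ge V(v+1)-\varepsilon+(j-1)x(v+1)\ge V(v)-(1+\varepsilon)+j\,x(v+1),\\
V(v-j)&\ge V(v-1)-\varepsilon-(j-1)x(v-1)\ge V(v)-(1+\varepsilon)-j\,x(v-1).
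\end{align*}
So $S_{\mathrm{root}}(v+j)\ge x(v+1)-(1+\varepsilon)/j$ and $S_{\mathrm{root}}(v-j)\le x(v-1)+(1+\varepsilon)/j$. At the infinite points, these bounds hold without the error terms. It follows that
\[
J_{\mathrm{root}}\ge x(v+1)-x(v-1)-2(1+\varepsilon)m/R,
\]
and \eqref{drift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
For the lower bound we may assume that $k>2\log m+5$. Use the input distribution from (a), with $\varepsilon=2^{m-k}\ge1$ and $R=8m^2\varepsilon$. By \eqref{jump} and Lemma \ref{robust}, a list of at most $2R$ values contains $Z$ with probability at least $1-2\eta-1/m$. Moreover, $\log((N-2)/(2R))\ge k-2\log m-5$. By Lemma \ref{counting}(ii), each channel carries in expectation at least
\[
(1-2\eta-1/m)(k-2\log m-5)-1\ \ge\ (1-2\eta)k-2\log m-7
\]
bits.

For the upper bound, let $K=\lceil\max\{k+\log n,\log(1/\eta)\}\rceil$. The mechanism has three steps.

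\emph{Sorting.} Run Lemma \ref{sorting} with error $1/(2m)$. This gives a proposed ranking and, for the $j$-th adjacent pair, a proposed length $\ell_j$ of the common prefix.

\emph{Checking.} Tell the two bidders of the $j$-th pair the numbers $j$ and $\ell_j$. If $\ell_j<m$, ask them for bit $\ell_j+1$, and check that the higher-ranked one has $1$ and the other has $0$. Next, show everyone independent uniformly random functions $h_1,\dots,h_{n-1}$ from strings of length at most $m$ to $\{0,1\}^K$. Each bidder sends a single $K$-bit string: the XOR, over the one or two pairs $j$ that contain her, of $h_j$ applied to her prefix of length $\ell_j$. The website checks that the XOR of all $n$ strings is zero. If every check passes, it keeps the ranking. Otherwise it asks for all values in full and ranks by them.

\emph{Payments.} Let $x_j$ be the clicks now assigned to bidder $j$. Show a fresh uniform $\theta\in\{1,\dots,N\}$, and ask each bidder $j$ for the bit $y_j=\mathbf 1[v_j\ge\theta]$. With $r_i=\sum_{j\ne i}y_j$, charge bidder $i$
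\[
p_i=N\Bigl(\alpha_1+\dots+\alpha_{r_i}-\sum_{j\ne i}x_jy_j\Bigr)\ge0.
\]

If the sorting step succeeds, every check passes. So the full values are requested with probability at most $1/(2m)$, and the cost is as claimed. If the ranking is wrong and the bit checks pass, then some pair has different prefixes, and the total XOR is uniform. The final ranking is therefore wrong with probability at most $2^{-K}\le\eta$.

Let $W$ be the optimal surplus, and let $W_{-i}$ be the optimal surplus without bidder $i$. Suppose that the other bidders follow their prescriptions. Then $N\Pr[r_i\ge l]$ is the $l$-th largest of their values, so $N\,\E[\alpha_1+\dots+\alpha_{r_i}]=W_{-i}$. Also, $\theta$ is independent of the allocation, whatever bidder $i$ does. Her expected utility under any strategy is thus $\E[\sum_jv_jx_j]-W_{-i}$, which is at most $W-W_{-i}$. Her prescribed strategy comes within $2^{-K}W\le2^{-K}nN\le2^{m-k}$ of this bound.
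\end{proof}

\subsection{A Bayesian Mechanism}\label{sec:bayes}

Each bidder first reports a coarse interval, and ties between intervals are resolved by hashing. A bidder who is not tied is led through a rehearsal against simulated opponents, so she cannot tell whether her later answers matter. Their effect on her expected clicks is then small enough to be cancelled exactly.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $\beta=\eta/2$ and $\delta=\beta/(2n(1-\beta))$. Give a set $B$ of values the mass $\sum_j\pi_j(B)$. Split the values into \emph{blocks} from left to right. Each time, take the longest interval of mass at most $\delta$, or a single value if that value alone has larger mass. Any two consecutive blocks have total mass above $\delta$, so there are $O(n/\delta)=O(n^2/\eta)$ blocks.

\emph{Communication.} Each bidder reports her block. If it is a single value, her conversation ends. Suppose that bidder $i$ reports a larger block $B$. Let $E$ be the event that another bidder has a value in $B$, so that $\Pr[E]\le\delta$ under the prior.

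If other bidders also report $B$, the website sorts this group by Lemma \ref{sorting}, with error $\eta/2$ over all groups. If she is alone and $\Pr[E]>0$, the website secretly draws fictitious values for the others from the prior conditioned on $E$. It then runs the same sorting protocol between her and the fictitious bidders in $B$, and ignores the result. If she is alone and $\Pr[E]=0$, it tells her to stop.

The bidders are ranked by block. Within a block they are ranked by the result of the sorting, or by index if the block is a single value.

\emph{Interim clicks.} Assume that the other bidders are drawn from the prior and follow their prescriptions. Let $z_i(u)$ be the expected clicks of bidder $i$ in this ranking, given that her conversation ends at the leaf $u$. As in Section \ref{sec:rev}, this number does not depend on her value or strategy. Let $\bar z_i(B)$ be her expected clicks if she reports $B$ and the bidders are ranked only by block and then by index. The function $\bar z_i$ is nondecreasing. We claim that, if $B$ is the block reported on the way to $u$, then
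\begin{equation}\label{close}
|z_i(u)-\bar z_i(B)|\le\delta.
\end{equation}
At leaves that cannot occur under the prior, we define $z_i(u)=\bar z_i(B)$. If $B$ is a single value or $\Pr[E]=0$, the two numbers are equal.

In the remaining case, her opponents in the sorting protocol have the same distribution whether or not $E$ occurs. So $\Pr[E\mid u]=\Pr[E]$. When $E$ fails, her conversation is independent of the true values of the others, and the two rankings give her the same slot. Hence $z_i(u)$ and $\bar z_i(B)$ receive the same contribution from the complement of $E$. Each receives a contribution between $0$ and $\Pr[E]$ from $E$. This proves \eqref{close}.

\emph{Outcome.} With probability $1-\beta$, the website implements the ranking. Otherwise it picks a uniformly random bidder $i$, gives her the top slot with probability
\[
\frac12-\frac{z_i(u)-\bar z_i(B)}{2\delta},
\]
and gives nothing to the others. This is a probability by \eqref{close}. Given her leaf $u$, bidder $i$ now expects
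\[
(1-\beta)z_i(u)+\frac\beta n\Bigl(\frac12-\frac{z_i(u)-\bar z_i(B)}{2\delta}\Bigr)
=(1-\beta)\bar z_i(B)+\frac{\beta}{2n}
\]
clicks. This depends only on her reported block, and it is nondecreasing in that block. We charge her the corresponding payment from Lemma \ref{myerson}. Reporting the true block is then optimal, and nothing she says afterwards changes her expected utility. So the mechanism is Bayesian truthful.

On every input, including those outside the support of the prior, the allocation is optimal with probability at least $1-\beta-\eta/2=1-\eta$. A block takes $O(\log(n/\eta))$ bits, and Lemma \ref{sorting} bounds the rest.
\end{proof}

\subsection{Further Consequences of the Revelation Lemma}\label{sec:cons}

\paragraph*{A revelation principle that preserves communication.}
Consider any single-parameter environment. Each bidder has a value in a finite set of reals, and the website may have a private input. An outcome gives bidder $i$ a quantity in $[0,1]$, which plays the role of her clicks. A rule $f$ maps inputs to outcomes, and $f_i$ denotes the quantity it gives to bidder $i$. The rule is \emph{non-bossy} if a change in $v_i$ that leaves $f_i$ unchanged also leaves the outcome unchanged. One example is maximizing the surplus over any family of feasible sets of winners, with ties broken by a fixed order on the sets.

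\begin{theorem}\label{principle}
Let $f$ be non-bossy, and suppose that distinct values of each $f_i$ differ by at least $g\in(0,1]$. Let $\gamma=(1-\eta)g-\eta$, and assume that $\gamma>0$. Suppose that an ex-post truthful mechanism outputs $f$ with probability at least $1-\eta$ on every input, and never uses more than $C_i$ bits on channel $i$. Then $f$ is computed without error by a deterministic dominant-strategy mechanism in which the only communication is one message of at most $C_i+\log(1/\gamma)+2$ bits from each bidder $i$.
\end{theorem}

For win-or-lose outcomes we have $g=1$ and $\gamma=1-2\eta$.

\begin{proof}
Fix $i$, and write $w$ for the other inputs. If $f_i(t',w)>f_i(t,w)$, then
\[
x(t')-x(t)\ge(1-\eta)f_i(t',w)-\bigl((1-\eta)f_i(t,w)+\eta\bigr)\ge\gamma.
\]
By Lemma \ref{revelation}, $x$ is nondecreasing. Hence so is $f_i(\cdot,w)$.

Let $t^+$ be the next possible value after $t$. Call $t$ \emph{critical} if $f_i(t^+,w)>f_i(t,w)$ for some $w=w(t)$, and let $M_i$ be the number of critical values. On the input $(t,w(t))$, Lemma \ref{revelation} with $a=v=t$ and $b=t^+$ gives $t=\max A_\Pi$ with probability at least $\gamma$. Lemma \ref{counting}(i), applied to a uniformly random critical value, shows that $M_i\le2^{C_i}/\gamma$.

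Cut her set of values after each critical value, which leaves $M_i+1$ intervals. Moving $v_i$ inside an interval never changes $f_i$, and so never changes $f$. By moving the bidders one at a time, we see that $f$ depends only on their intervals and on the website's input. Each bidder now reports her interval, using $\lceil\log(M_i+1)\rceil$ bits. For any reports of the others, her quantity is nondecreasing in her report, so Lemma \ref{myerson} supplies the payments.
\end{proof}

\paragraph*{Approximating the surplus.}
We return to sponsored search. A mechanism has \emph{ratio} $r$ if, on every input, its expected surplus is at least $r$ times the optimum. A uniformly random assignment needs no communication and has ratio $\bar\alpha=\frac1n\sum_j\alpha_j$. For one slot this is $1/n$.

\begin{theorem}\label{approx}
Fix $n$ and $0<\delta<1$, and let $m$ grow. In every ex-post truthful mechanism with ratio $\bar\alpha+\delta$, some channel carries at least $\log m-O(1)$ bits in some run. Ratio $1-\delta$ is achieved in dominant strategies with $\log m+O(1)$ bits per channel, and without incentives with $O(\log\log m)$ bits per channel.
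\end{theorem}

\begin{proof}
Suppose that no channel ever carries more than $C$ bits. Let $s=\lceil\log(2n/\delta)\rceil$, and assume that $m\ge2s$. Give all bidders the value $2^Z$, where $Z$ is uniform on $\{0,\dots,m-s-1\}$. Write $x_i$ for the function $x$ of bidder $i$. Lemma \ref{revelation} with $a=v=2^Z$ gives, for each value of $Z$,
\[
x_i(2^{Z+s})-x_i(2^Z)\le\Pr\bigl[2^Z\le\max A_\Pi<2^{Z+s}\bigr].
\]
The event on the right places $Z$ in a list of $s$ integers. By Lemma \ref{counting}(i), its probability, averaged over $Z$, is at most $2s2^C/m$. The average of $x_i(2^Z)$ over $i$ is at most $\bar\alpha$. So for some $i$ and $Z$ we have $x_i(2^{Z+s})\le\bar\alpha+2s2^C/m$.

On the input where this bidder has value $2^{Z+s}$, the optimum is at least $2^{Z+s}$. The other bidders contribute at most $n2^Z\le(\delta/2)2^{Z+s}$ to the surplus. Thus $\delta\le2s2^C/m+\delta/2$, and $C\ge\log m-\log(4s/\delta)$.

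For the upper bounds, round each positive value down to a power of $1+\delta/2$. The position of a rounded value in the sorted list of all possible ones takes $\log m+O(1)$ bits. Ranking by these keys, with ties broken by index, has ratio at least $1-\delta/2$. The keys can be submitted as sealed bids, with payments from Lemma \ref{myerson}. They can also be sorted by Lemma \ref{sorting} with error $\delta/2$.
\end{proof}

\paragraph*{Broadcast and quality scores.}
In the broadcast model, the proof of Theorem \ref{main}(a) for a single bidder still gives a cost of at least $(1-2\eta)m-3$. The gap therefore remains exponential for fixed $n$ and $\eta$.

The factor $n$ returns when advertisements differ in quality. Suppose that the website privately knows scores $q_i\in(0,1]$ that are multiples of $2^{-m-1}$, and that bidder $i$ gets $q_i\alpha_j$ clicks in slot $j$. The optimal allocation then ranks the bidders by $q_iv_i$.

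\begin{theorem}\label{broadcast}
Let $0<\eta<1/2$. With private quality scores, every ex-post truthful $\eta$-efficient mechanism in the broadcast model has cost at least $n((1-2\eta)m-4)$. Without incentives, $O(n\log n\log(n/\eta)\log m)$ bits suffice.
\end{theorem}

\begin{proof}
For the lower bound we may assume that $m\ge3$. Draw the $v_i$ independently and uniformly from $\{N/2,\dots,N-2\}$, and let $q_i$ be a score nearest to $N/(2v_i)$. Then $q_i\ge1/2$ and $|q_iv_i-N/2|<1/4$. With the scores held fixed, bidder $i$ would be strictly first with value $v_i+1$ and strictly last with value $v_i-1$.

Apply Lemma \ref{revelation} with her clicks and payments divided by $q_i$. With probability at least $1-2\eta$, her value is the minimum or the maximum of her set $A_\Pi$, where $\Pi$ is now the common leaf. By the independence of the values and Lemma \ref{counting}(ii), the expected number of bits is at least
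\[
H(\Pi\mid\brho)\ge\sum_iI(v_i;\Pi\mid\brho)\ge n\bigl((1-2\eta)(m-3)-1\bigr).
\]

For the upper bound, each bidder announces whether her value is zero, and those bidders are ranked last. The others are sorted by the keys $\lfloor L\log q_i\rfloor+\lfloor L\log v_i\rfloor$, where $L=2^{2m+3}$. The logarithms of distinct products $q_iv_i$ differ by at least $2^{-2m-1}$, so the keys order them correctly. Comparing two keys means finding the sign of a sum of three $O(m)$-bit integers held by three parties. This takes $O(\log m)$ bits with error $1/3$ \cite{Viola15}. We use merge sort, and decide each comparison by a majority of $O(\log(n/\eta))$ repetitions.
\end{proof}

\section{Discussion}\label{discussion}

Evren \cite{Evren23} argued that sending the bids is close to the cheapest way to conduct a sponsored search auction. Once randomization is allowed, the truth of this claim for the allocation problem depends on the solution concept. With private channels and small error, it holds up to lower-order terms under ex-post incentives. Under Bayesian incentives with independent values it fails, and for a fixed number of bidders it fails exponentially. The obstacle is not the computation of prices, since the payments in Section \ref{sec:eps} take one bit per bidder. It is the requirement that the allocation be monotone at every point of the conversation.

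Our lower bounds concern worst-case inputs, and they do not rule out truthful auctions that are cheap on average over a given prior. We have not optimized the logarithmic factors in the upper bounds. We have also not determined the dependence on $n$ in the broadcast model without quality scores.

The main open question concerns bidders with several parameters, such as a separate value for each of $d$ slots. The Revelation Lemma applies along any line of types, but its proof uses the order on the line. We do not know whether exact truthfulness can force such a bidder to exchange $\Omega(dm)$ bits in a problem where an obedient bidder needs only $d\cdot\mathrm{polylog}(dm)$.

\end{document}
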